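# Exchangeability Is the Only Permutation Symmetry That Bounded-Weight Restricted Boltzmann Machines Can Exploit

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann Machines (RBMs) can efficiently represent every distribution on $\{0,1\}^n$ that is invariant under all permutations of the inputs. Which other symmetries guarantee a small RBM? We answer this for every permutation group $G$, up to a polynomial, when both size and weights are counted. Partition the inputs into classes of freely interchangeable bits, and let $Y(G)$ be the number of possible vectors of class sums. Every $G$-invariant distribution can be approximated arbitrarily well with $nY(G)$ hidden units. Our main result is the converse: some $G$-invariant distribution is at KL divergence more than $1/2$ from every RBM whose weights have total magnitude below a fixed power of $Y(G)$. The proof shows that for every group, some invariant function contains inner product mod 2 on $\Theta(\log Y(G))$ bits. Assuming a recent lower bound for depth-two linear circuits, which rests on an unrefereed preprint, we also remove all restrictions on the weights when arbitrarily high accuracy is required.

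## 1 Introduction

An RBM with visible units $x\in\{0,1\}^n$ and hidden units $h\in\{0,1\}^m$ defines the distribution
$$q(x)=\frac1Z\sum_h \exp\left(x^\top Wh+c^\top x+b^\top h\right),$$
where $W$ holds the weights, $b$ and $c$ hold the biases, and $Z$ normalizes. With exponentially many hidden units, an RBM can approximate any distribution (Freund and Haussler, 1994; Le Roux and Bengio, 2008). The basic question is what structure in a distribution allows a small RBM.

Martens, Chattopadhyay, Pitassi and Zemel (2013) gave one example on each side. Any distribution that depends only on $\sum_i x_i$ needs just $n^2+1$ hidden units. A distribution that favors the inputs on which inner product mod 2 (IP) equals 1 needs exponential size or exponential weights. Their positive result has since been refined and extended to other small integer combinations of the inputs (Gu et al., 2019; Reinhart and De les Coves, 2026). The latter work also extends the negative result to higher-order machines.

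Both examples are highly symmetric. The first is invariant under all permutations of the bits, and the second under all permutations of $n/2$ pairs of bits. Each is determined by polynomially many numbers. This raises the question of which symmetries an RBM can use.

For general Boolean circuits the answer is known. Following Clote and Kranakis (1991), Babai, Beals and Takácsi-Nagy (1992) proved that every $G$-invariant function has circuits of size polynomial in $s(G)$, the number of orbits of $G$ on $\{0,1\}^n$. Deep models therefore profit from every symmetry. We know of no corresponding classification for RBMs or other networks with one hidden layer.

In this paper we give one. The governing parameter is $Y(G)$, which counts the orbits that remain when we keep only the freedom to permute bits within exchangeable classes. All other symmetry in $G$ saves at most a polynomial in the worst case. The two examples of Martens et al. turn out to be the general case. Their construction gives the upper bound for every group, and their hard function occurs, at matching size, inside an invariant function of every group.

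Martens et al. also asked for an exponential lower bound for a specific distribution with no restriction on the weights. We give a conditional answer. Assuming a bound of Tomar (2026), an IP distribution needs $2^{n/10}$ hidden units to be approximated arbitrarily well, even with complex weights. We do not prove a lower bound for unrestricted weights at fixed accuracy.

Section 2 defines $Y(G)$ and states the classification. Section 3 gives the upper bound. Section 4 gives the lower bounds and compares them with deep models. The proofs are in the appendices.

## 2 RBM networks and symmetry

### 2.1 RBM networks

Let $\mathrm{soft}(y)=\log(1+e^y)$ and $\mathrm{hard}(y)=\max(0,y)$. Logarithms are natural unless a base is shown. Summing out $h$ gives
$$\log q(x)=c^\top x+\sum_{j=1}^m \mathrm{soft}(x^\top W_j+b_j)-\log Z, \tag{1}$$
where $W_j$ is the $j$-th column of $W$. We call the $m$ summands *neurons*.

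The *range* of a neuron is its maximum minus its minimum over $\{0,1\}^n$. The *total range* $R$ of the RBM is the sum of these ranges. Since soft is 1-Lipschitz,
$$R\le\|W\|_1=\sum_{i,j}|W_{ij}|.$$
In particular, $R\le nmC$ if all weights have magnitude at most $C$.

We measure error by $\mathrm{KL}(p\|q)$, the expected log-likelihood lost by using $q$ on data from $p$.

### 2.2 Twins

A group $G\le\mathrm{Sym}(n)$ acts on $\{0,1\}^n$ by permuting coordinates. A function or distribution is *$G$-invariant* if it is constant on each orbit.

**Definition 1.** Inputs $i$ and $j$ are *twins* if exchanging $x_i$ and $x_j$ preserves every $G$-invariant function. This is an equivalence relation. If its classes have sizes $n_1,\dots,n_r$, put
$$Y(G)=\prod_{t=1}^r(n_t+1).$$

An invariant function depends only on the number of ones in each class, so $n+1\le s(G)\le Y(G)\le 2^n$. The two parameters can be exponentially far apart. In the following examples, $a,b,d\ge2$.

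| Data | $s(G)$ | $Y(G)$ |
|---|---|---|
| $n$ exchangeable bits | $n+1$ | $n+1$ |
| $b$ unordered bags, each of $a$ exchangeable bits | $\binom{a+b}{b}$ | $(a+1)^b$ |
| $b$ unordered records, each of $d$ ordered bits | $\binom{b+2^d-1}{b}$ | $2^{bd}$ |

### 2.3 The classification

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following hold for all sufficiently large $n$ and every $G\le \mathrm{Sym}(n)$, with $Y=Y(G)$.*

*(i) For every $G$-invariant distribution $p$ and $0<\epsilon\le1/2$, some RBM $q$ with at most $nY$ hidden units and parameters of magnitude $O(Y^5(n+\log(1/\epsilon)))$ has $\mathrm{KL}(p\|q)\le\epsilon$.*

*(ii) There is a $G$-invariant distribution $p$ such that every RBM $q$, with any biases, has*
$$\mathrm{KL}(p\|q)\ \ge\ \log 2-\|W\|_1\,Y^{-\gamma}.$$

The RBM in (ii) is not required to be invariant or to share weights.

**Corollary 3.** *Let $G_n\le\mathrm{Sym}(n)$. RBMs of polynomial size and polynomial weights approximate all $G_n$-invariant distributions to KL divergence $1/2$ if and only if $Y(G_n)$ is polynomially bounded.*

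If $G_n$ is transitive on the inputs, its twin classes have a common size $a$, and $Y=(a+1)^{n/a}$. The condition then says that the number of twin classes is bounded.

## 3 $nY(G)$ hidden units suffice for any invariant distribution

The class sums can be packed into one integer linear form with $Y(G)$ values. The construction of Martens et al. then applies to this form in place of $\sum_i x_i$. We claim no new idea here, and include the proof to fix the parameters.

**Theorem 4.** *Let $\phi$ be $G$-invariant with $|\phi|\le T$. Let $A\ge1$ and $K=Y(G)-1$. There are $m=nK+1$ neurons, with parameters of magnitude at most $7K^5(A+2T)$, whose sum is $\phi$ plus a constant plus an error in $[0,me^{-A}]$.*

Theorem 2(i) follows by taking $\phi$ to be a smoothed log probability.

## 4 Lower bounds for every permutation group

### 4.1 Every group has an invariant function containing a large inner product

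Let $H_k$ be the $2^k\times2^k$ matrix with entries $(-1)^{u\cdot v}$, for $u,v\in\{0,1\}^k$.

**Definition 5.** A function $f:\{0,1\}^\Omega\to\{\pm1\}$ *contains* $H_k$ if there are a partition $\Omega=\Omega'\sqcup\Omega''$ and maps $\alpha:\{0,1\}^k\to\{0,1\}^{\Omega'}$ and $\beta:\{0,1\}^k\to\{0,1\}^{\Omega''}$ such that
$$f(\alpha(u),\beta(v))=(-1)^{u\cdot v}.$$
Let $\mathrm{ip}(G)$ be the largest $k$ for which some $G$-invariant function contains $H_k$.

The following is the core of the paper.

**Theorem 6.** *There is an absolute constant $\gamma_0>0$ such that every permutation group $G$ on at least two points satisfies*
$$\gamma_0\log_2Y(G)\le \mathrm{ip}(G)\le\log_2Y(G).$$

Counting alone cannot prove this, because there may be only polynomially many orbits while $Y(G)=2^n$. Instead we find disjoint sets of inputs that $G$ permutes, put a hard function on each, and multiply these functions. Three kinds of set contribute a constant fraction of their size to $\mathrm{ip}(G)$:

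- sets of bounded size at least two;
- sets on which the induced group is small;
- grids whose rows and columns are preserved.

The group-theoretic part of the proof shows that all but $O(\mathrm{ip}(G))$ inputs lie in large exchangeable sets. It uses the division of primitive groups into alternating or symmetric groups and small groups, in the tradition of Luks (1982) and Babai et al. (1992).

Theorem 6 is not specific to RBMs. For example, together with Forster's (2002) bound, it shows that the largest communication complexity of a $G$-invariant function, over all partitions of the inputs, is $\Theta(\log Y(G))$. This holds for both deterministic and unbounded-error protocols.

### 4.2 A lower bound on log-likelihood loss

**Theorem 7.** *If $k=\mathrm{ip}(G)\ge2$, there is a $G$-invariant distribution $p$ such that every RBM $q$ of total range $R$ has*
$$\mathrm{KL}(p\|q)\ge\log2-2k\,2^{-k/2}R.$$

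The proof uses the discriminator method of Hajnal et al. (1993), as Martens et al. did. It produces two invariant distributions with disjoint supports, to which any RBM of small total range assigns almost the same expected log-likelihood.

Theorem 2(ii) follows with $\gamma=\gamma_0/4$. Indeed, $k\ge\gamma_0\log_2(n+1)$, so for large $n$ we have $2k2^{-k/2}\le2^{-k/4}\le Y^{-\gamma}$.

### 4.3 Conditional results for unrestricted weights

For a real matrix $M$, let $\mathrm{cost}(M)$ be the minimum of $\sum_i\sqrt{\mathrm{nnz}(U_i)\,\mathrm{nnz}(V_i)}$ over all decompositions $M=\sum_iU_iV_i^\top$. Here $U_i,V_i$ are real vectors and nnz counts nonzero entries. Put $\kappa=(\sqrt2-1)/2$.

**Hypothesis 8.** *For every $k$, $\mathrm{cost}(H_k)\ge2^{(1+\kappa)k}$.*

This is a case of Theorem A of Tomar (2026), who also credits an earlier research note. It is derived there from the planar case of a theorem in an unrefereed preprint (OpenAI, 2026), so we list it as an assumption. Only the next theorem uses it.

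**Theorem 9.** *Assume Hypothesis 8. Let $f$ contain $H_k$, and let $p(x)\propto2^{f(x)}$. If $p$ is a limit of RBMs with $m$ hidden units and arbitrary real or complex parameters, then*
$$m\ge\frac{2^{\kappa k}-2}{2(k+3)^2}.$$
*For any group $G$, the same bound holds with $k=\mathrm{ip}(G)$ for Lebesgue-almost every $G$-invariant distribution.*

Taking $f=(-1)^{\mathrm{IP}}$ and $k=n/2$ gives $m\ge2^{n/10}$ for large even $n$. By Theorems 4 and 6, the number of hidden units needed to approximate all $G$-invariant distributions arbitrarily well is then $Y(G)^{\Theta(1)}$, whatever the weights.

Tomar obtains lower bounds for exact linear combinations of threshold or hardplus neurons. Our additional step handles softplus neurons and limits in which the weights diverge. It applies a 2-adic valuation to the product form of the RBM, a variant of the tropical viewpoint of Cueto et al. (2009).

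### 4.4 Comparison with deep models

Combining the theorem of Babai et al. with the standard encoding of circuits by penalties (see Gao and Duan, 2017; Reinhart and De les Coves, 2026) gives the following.

**Proposition 10.** *For every $G$-invariant $p$ and $0<\epsilon\le1/2$, some Deep Boltzmann Machine $q$ with two hidden layers, $s(G)^{O(1)}$ units, and parameters of magnitude $s(G)^{O(1)}\log(1/\epsilon)$ has $\mathrm{KL}(p\|q)\le\epsilon$.*

Thus, counting size and weights, a second hidden layer gives a superpolynomial saving whenever $Y(G)$ is superpolynomial in $s(G)$.

## 5 Conclusions and Future Work

We determined, up to a polynomial, the size and weights that an RBM needs for the invariant distributions of any permutation group. In the worst case an RBM benefits only from exchangeable classes of bits, whereas a deep machine benefits from the whole group.

Our exponent $\gamma$ is very small, and finding its best value would be interesting. Our lower bounds do not cover a fixed error in total variation, or a fixed error with unrestricted weights. It is also natural to seek the corresponding classification for symmetries that flip bits, and for machines with higher-order interactions.

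## A Proofs for Section 3

**Proof of Theorem 4.** Give each input $i$ in the $t$-th twin class the weight $w_i=\prod_{t'<t}(n_{t'}+1)$. The form $\ell(x)=\sum_iw_ix_i$ takes the values $0,\dots,K$ and determines all the class sums. Hence $\phi(x)=\phi_{\ell(x)}$ for some numbers $\phi_0,\dots,\phi_K$.

Put $d=K^3(A+2T)$. For $1\le j\le K$ define
$$L_j(u)=\frac{\phi_j+2d}{j}-\frac{du}{j^2},\qquad D_j=L_j-L_{j+1},$$
where $L_{K+1}=0$. Each $D_j$ is affine and decreasing, and $D_j(0)\le3d$. For $j<K$,
$$D_j(j)\ge\frac d{j(j+1)^2}-2T\ge A,\qquad D_j(j+1)\le-\frac d{j^2(j+1)}+2T\le-A.$$
Also $D_K(K)\ge A$. So for $u\in\{1,\dots,K\}$ we have $|D_j(u)|\ge A$, and
$$\sum_j\mathrm{hard}(D_j(u))=\sum_{j\ge u}D_j(u)=\frac{\phi_u+d}{u}.$$

Let $M=4Kd$. For each pair $(i,j)$ take a neuron with input
$$w_iD_j(\ell(x))-M(1-x_i).$$
Since $w_i\le K$, this input is at most $-A$ when $x_i=0$. With the hard activation, the neuron therefore outputs $x_iw_i\,\mathrm{hard}(D_j(\ell(x)))$. These outputs sum to $\phi(x)+d$ for $x\ne0$, and to $0$ for $x=0$. One more neuron, with input $\phi_0+d-M\sum_ix_i$, corrects the value at $0$.

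Every neuron's input has magnitude at least $A$, and $0\le\mathrm{soft}(y)-\mathrm{hard}(y)\le e^{-|y|}$. This gives the error bound. All parameters have magnitude at most $7K^2d$. ∎

**Proof of Theorem 2(i).** Let $p'=(1-\epsilon/4)p+(\epsilon/4)2^{-n}$. Apply Theorem 4 to $\phi=\log p'$, with $T=n\log2+\log(4/\epsilon)$ and $A=\log(2m/\epsilon)$. The resulting RBM has $q\ge e^{-\epsilon/2}p'\ge e^{-\epsilon}p$ pointwise. ∎

## B Proof of Theorem 6

For the upper bound, the $2^k$ rows of $H_k$ are distinct. The strings $\alpha(u)$ must therefore have distinct vectors of class sums, and so $2^k\le Y(G)$. The rest of this appendix proves the lower bound.

We write $G[D]$ for the group induced on a set $D$ by its setwise stabilizer in $G$. We regard $\mathrm{Alt}(B)$ as fixing all points outside $B$. Passing to a subgroup cannot decrease ip.

### B.1 Sources of inner products

**Lemma 11.** *If $G$ permutes a family $\mathcal D$ of disjoint sets of points, then $\mathrm{ip}(G)\ge\sum_{D\in\mathcal D}\mathrm{ip}(G[D])$.*

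*Proof.* In each orbit of $G$ on $\mathcal D$, choose a set $D$ and a $G[D]$-invariant function $f_D$ attaining $\mathrm{ip}(G[D])$. Define $f_{gD}(gy)=f_D(y)$, which is well defined by invariance. Then $\prod_Df_D(x|_D)$ is $G$-invariant. Use the encodings of Definition 5 independently on each set, and put zeros elsewhere. The resulting matrix is a Kronecker product, and $H_k\otimes H_{k'}=H_{k+k'}$. ∎

**Lemma 12.** *Every group $G$ on $a\ge2$ points has $\mathrm{ip}(G)\ge\max\{1,\frac14\log_2(a+1)\}$.*

*Proof.* The function that equals $-1$ exactly when $\sum_ix_i=2$ contains $H_1$.

For $a\ge3$, let $k=\lfloor\frac12\log_2(a+1)\rfloor\ge\frac14\log_2(a+1)$. Read $u,v$ as integers in $[0,2^k)$. Let $\alpha(u)$ have $u$ ones and $\beta(v)$ have $2^kv$ ones. This needs $4^k-1\le a$ points. The total number of ones determines $(u,v)$, so a symmetric function contains $H_k$. ∎

**Lemma 13.** *If $G$ acts on $a\ge16$ points and $|G|\le2^{a/4}$, then $\mathrm{ip}(G)\ge a/32$.*

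*Proof.* Split the points as evenly as possible, and put $k=\lfloor a/16\rfloor\ge a/32$. Choose all strings $\alpha(u)$ and $\beta(v)$ independently and uniformly.

If $(u,v)\ne(u',v')$, one half of $(\alpha(u'),\beta(v'))$ is independent of its other half and of $(\alpha(u),\beta(v))$. The two strings therefore lie in the same orbit with probability at most $|G|2^{-(a-1)/2}$. There are fewer than $2^{4k}/2$ unordered pairs, so the total probability is below 1. For some choice, all $4^k$ strings lie in different orbits. An invariant function can then take any values on them. ∎

**Lemma 14.** *Let $a,d\ge2$, and let $G=\mathrm{Sym}(a)\times\mathrm{Sym}(d)$ permute the rows and columns of an $a\times d$ array. Then $\mathrm{ip}(G)\ge ad/64$.*

*Proof.* We may assume $a\ge d$. If $d\le9$, apply Lemmas 11 and 12 to the rows to get $\mathrm{ip}(G)\ge a$.

Otherwise put $r=\lfloor(d-2)/4\rfloor\ge d/8$, $e=2r+1\le d/2$ and $t=\lfloor a/4\rfloor\ge a/8$. We use the first $e$ columns and $e+2t\le a$ rows, and set all other entries to zero.

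- For $1\le i\le e$, the $i$-th *marker row* has ones exactly in columns $1,\dots,i$.
- For $1\le i\le t$ and $u_i,v_i\in\{0,1\}^r$, one row is $(1,u_i,v_i)$ and another is its complement on the $e$ columns.

For $j\le e$, column $j$ has sum $t+e-j+1$, whatever the $u_i$ and $v_i$ are.

Now define $f$. If an array has exactly $e$ nonzero columns and their sums are distinct, order them by decreasing sum and put
$$f=\prod_{\text{rows }y}(-1)^{y_1\sum_{j=1}^r y_{1+j}\,y_{1+r+j}}.$$
Otherwise put $f=1$. This function is invariant. On the arrays above it equals $(-1)^{\sum_iu_i\cdot v_i}$, up to a fixed sign from the marker rows. Each entry of the array depends only on $u$ or only on $v$. So $f$ or $-f$ contains $H_{rt}$. ∎

### B.2 Facts about permutation groups

A group is *giant* if it is the alternating or symmetric group on its points. Besides textbook facts (Dixon and Mortimer, 1996), we use two results.

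**Fact 15** (Maróti, 2002). *A primitive group of degree $a$ that is not giant has order less than $50a^{\sqrt a}$.*

**Fact 16** (Scott, 1980). *Suppose a subgroup of a finite direct product of nonabelian simple groups projects onto every factor. Then the factors can be partitioned so that the subgroup is a direct product of full diagonal subgroups, one for each part.*

Here a full diagonal subgroup is one that projects isomorphically onto each factor in its part. The bound in Fact 15 is at most $2^{5a}$ for all $a\ge2$. Fix $a_0\ge64$ such that it is at most $2^{a/4}$ for all $a\ge a_0$.

**Lemma 17.** *Let $G$ permute a family $\mathcal B$ of disjoint sets of size at least 7. Suppose $L\trianglelefteq G$ lies in $\prod_{B\in\mathcal B}\mathrm{Alt}(B)$ and projects onto each factor. Then the sets $B\in\mathcal B$ with $\mathrm{Alt}(B)\not\le G$ have total size at most $64\,\mathrm{ip}(G)$.*

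*Proof.* By Fact 16, $L$ is a direct product of diagonal subgroups with disjoint supports. These are the minimal normal subgroups of $L$, so $G$ permutes them and their supports.

Consider one such subgroup $T\cong\mathrm{Alt}(a)$, whose support $D$ consists of $d$ sets from $\mathcal B$. If $d=1$, then $\mathrm{Alt}(D)\le G$.

Suppose $d\ge2$. Since $a\ge7$, every automorphism of $\mathrm{Alt}(a)$ is induced by $\mathrm{Sym}(a)$, so the $d$ actions of $T$ are equivalent. Thus $D$ is an $a\times d$ array. Its columns are the orbits of $T$, and its rows are the classes of points with the same stabilizer in $T$. The setwise stabilizer of $D$ normalizes $T$, and so preserves both partitions. Lemma 14 gives $\mathrm{ip}(G[D])\ge|D|/64$. Now sum using Lemma 11. ∎

For a finite group $G$, let $\mu(G)$ be the sum of $a-1$ over its composition factors $\mathrm{Alt}(a)$ with $a\ge5$, counted with multiplicity.

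**Lemma 18.** *A permutation group $G$ of degree $M$ with $o$ orbits has $\mu(G)\le10(M-o)$.*

*Proof.* We use induction on $M$, the case $M=1$ being trivial.

If $G$ is intransitive, apply induction to its action on one orbit, and to the kernel of that action on the remaining points. The kernel has at least $o-1$ orbits there. Adding the two bounds gives the claim.

If $G$ is transitive and has a system of $b$ blocks with $1<b<M$, its action on the blocks contributes at most $10(b-1)$. The kernel has at least $b$ orbits, so it contributes at most $10(M-b)$ by the intransitive case.

If $G$ is giant, then $\mu(G)\le M-1$. For any other primitive group, $\mu(G)\le\log_2|G|\le5M\le10(M-1)$. ∎

### B.3 Transitive groups

Call a transitive group $G$ *clustered* if it preserves a partition into sets $B$, called clusters, with $|B|\ge a_0$ and $\mathrm{Alt}(B)\le G$.

For such a group put $A=\prod_B\mathrm{Alt}(B)$. This is a minimal normal subgroup, because $G$ permutes its simple factors transitively. Its centralizer is trivial, since a permutation commuting with $\mathrm{Alt}(B)$ must preserve $B$ and fix it pointwise. Two distinct minimal normal subgroups would commute. Hence **$A$ is the unique minimal normal subgroup of $G$**.

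**Lemma 19.** *A transitive group $G$ on $M\ge2$ points is clustered or has $\mathrm{ip}(G)\ge M/a_0$.*

*Proof.* We use induction on $M$. If $M<a_0$, Lemma 12 suffices. If $M\ge a_0$ and $G$ is primitive, then either $G$ is giant, and hence clustered, or Lemma 13 applies.

Otherwise choose a system of $b\ge2$ blocks of size at least two, such that the action on the blocks is primitive. For each block $D$ the group $G[D]$ is transitive. If $\mathrm{ip}(G[D])\ge|D|/a_0$, we are done by Lemma 11. By induction we may therefore assume that $G[D]$ is clustered, with unique minimal normal subgroup $A_D$. In particular $|D|\ge a_0$. The images of its clusters under $G$ form a $G$-invariant partition $\mathcal B$ of all the points. Let $K$ be the kernel of the action on the $b$ blocks.

*Case 1: $K=1$.* Then $G$ acts faithfully and primitively on the blocks. If this action is not giant, $|G|\le2^{5b}\le2^{M/4}$.

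If it is giant, the stabilizer of $D$ is $\mathrm{Alt}(b-1)$ or $\mathrm{Sym}(b-1)$. Its image $G[D]$ is not solvable. So $b-1\ge5$ and the stabilizer acts faithfully on $D$, which forces $|D|\ge b-1$. Thus
$$\log_2|G|\le b\log_2(|D|+1)\le b|D|/4=M/4.$$
In both situations Lemma 13 applies.

*Case 2: $K\ne1$.* Let $L\le K$ be a minimal normal subgroup of $G$. By transitivity, $L[D]$ is nontrivial for every block $D$. It is normal in $G[D]$, so it contains $A_D$.

It follows that $L$ is nonabelian, and hence a direct product of nonabelian simple groups. The same is true of its quotient $L[D]$, so $A_D$ is a direct factor of $L[D]$. As $A_D$ has trivial centralizer, $L[D]=A_D$.

Lemma 17 now applies to $L$ and $\mathcal B$. By transitivity, either every $B\in\mathcal B$ has $\mathrm{Alt}(B)\le G$ or none does. In the first situation $G$ is clustered. In the second, $M\le64\,\mathrm{ip}(G)$. ∎

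### B.4 Arbitrary groups

Write $I=\mathrm{ip}(G)\ge1$. In this subsection, orbits are orbits on points. Call an orbit $\Delta$ clustered if $G[\Delta]$ is. Let $K_\Delta$ be the kernel of the action on $\Delta$. For a clustered orbit, let $A_\Delta$ be the unique minimal normal subgroup of $G[\Delta]$.

The remaining difficulty is that $G$ may be unable to permute a cluster without also moving points in other orbits. We show that this affects only $O(I)$ points.

**Step 1: orbits that contribute their full size.** Let $U$ be the union of all the clustered orbits with a given kernel, and suppose there are at least two. Then $G[U]$ acts faithfully on each of them. Its unique minimal normal subgroup induces $A_\Delta$ on each, so Lemma 17 applies to $G[U]$. No $\mathrm{Alt}(B)$ lies in $G[U]$, because it would act trivially on another orbit. Hence $\mathrm{ip}(G[U])\ge|U|/64$.

Let $\Omega_1$ consist of all such sets $U$, all orbits of size at least two that are not clustered, and all fixed points. Group the fixed points into pairs, leaving at most one over. Lemmas 11, 12 and 19 give
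$$|\Omega_1|\le a_0I+1. \tag{2}$$

The orbits outside $\Omega_1$ are clustered and have pairwise distinct kernels. Let $\mathcal B$ be the family of all their clusters. By Lemmas 11 and 12,
$$|\mathcal B|\le I,\qquad\sum_{B\in\mathcal B}\log_2(|B|+1)\le4I. \tag{3}$$

**Step 2: frozen orbits.** Let $N$ be the kernel of the action of $G$ on the set $\Omega_1\sqcup\mathcal B$. For $B\in\mathcal B$, the group $N[B]$ is normal in the giant group $G[B]$. So it is trivial or contains $\mathrm{Alt}(B)$. The same alternative holds for all clusters in one orbit. Call an orbit outside $\Omega_1$ *frozen* if $N$ acts trivially on it.

Take a maximal chain $N=X_0<X_1<\dots<X_r=G$ of normal subgroups of $G$. For a frozen orbit $\Delta$, let $i$ be least with $X_i\not\le K_\Delta$. Then $X_i\cap K_\Delta=X_{i-1}$, so
$$X_i/X_{i-1}\cong X_iK_\Delta/K_\Delta,$$
compatibly with conjugation by $G$. The right side is therefore a minimal normal subgroup of $G[\Delta]$, and must be $A_\Delta$.

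Consequently the centralizer in $G$ of $X_i/X_{i-1}$ is exactly $K_\Delta$. The kernels are distinct, so different frozen orbits give different indices $i$. Thus every cluster $B$ in a frozen orbit contributes its own composition factor $\mathrm{Alt}(B)$ to $G/N$. By Lemma 18, the frozen orbits have total size at most
$$2\mu(G/N)\le20(|\Omega_1|+|\mathcal B|). \tag{4}$$

**Step 3: the remaining clusters.** The group $N$ fixes $\Omega_1$ and the frozen orbits pointwise. It induces a giant group on each remaining cluster. Its derived subgroup is normal in $G$, lies in the product of the alternating groups of these clusters, and projects onto each. By Lemma 17, the remaining clusters with $\mathrm{Alt}(B)\not\le G$ have total size at most $64I$.

**Conclusion.** By (2), (3), (4) and Step 3, all but $O(I)$ points lie in clusters $B\in\mathcal B$ with $\mathrm{Alt}(B)\le G$. The group $\mathrm{Alt}(B)$ is transitive on the binary strings on $B$ of any given weight. So each such cluster lies inside a twin class.

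Refining a partition cannot decrease the product in Definition 1. Refine the twin classes into these clusters and single points. Then
$$\log_2Y(G)\le O(I)+\sum_{B\in\mathcal B}\log_2(|B|+1)=O(I),$$
with an absolute implied constant. ∎

## C Proof of Theorem 7

Let the invariant function $f$ contain $H_k$ through $\alpha,\beta$, and put $N=2^k$. Keep the rows with $u_1=1$ and the columns with $v_2=1$. In the resulting $N/2\times N/2$ matrix $H'$, every row and every column sums to zero, because $v_1$ and $u_2$ are free.

Define $p_+$ as follows. Choose a uniformly random entry $(u,v)$ of $H'$ equal to $+1$, and apply a uniformly random $g\in G$ to $(\alpha(u),\beta(v))$. Define $p_-$ in the same way from the entries equal to $-1$. Both distributions are invariant. Their supports are disjoint, since $f=\pm1$ on the support of $p_\pm$. For any function $\psi$,
$$\mathbb E_{p_+}\psi-\mathbb E_{p_-}\psi=\frac8{N^2}\,\mathbb E_g\sum_{u,v}H'(u,v)\,\psi\big(g(\alpha(u),\beta(v))\big). \tag{5}$$

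Fix $g$. An affine function of the input becomes a function of $u$ plus a function of $v$. So the terms $c^\top x$ and $\log Z$ in (1) contribute zero to (5).

Next let $\psi$ be the indicator of a halfspace. After sorting the rows, the ones in each column form an initial segment. Split each segment into aligned dyadic intervals, using at most one of each length $1,2,\dots,2^{k-1}$.

For a fixed length, group the columns by the interval they use. This gives rectangles $P_i\times Q_i$ with disjoint row sets and disjoint column sets. Since $H_k$ has spectral norm $\sqrt N$, the sum of $H'$ over these rectangles has magnitude at most
$$\sqrt N\sum_i\sqrt{|P_i||Q_i|}\le N^{3/2}/2,$$
by Cauchy–Schwarz. There are $k$ lengths, so (5) has magnitude at most $4k/\sqrt N$.

A neuron of range $\rho$ is a constant plus an integral of halfspace indicators over an interval of length $\rho$. Therefore
$$\left|\mathbb E_{p_+}\log q-\mathbb E_{p_-}\log q\right|\le\delta,\qquad\delta=4k2^{-k/2}R.$$

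Write $S$ for entropy. Let $p$ be whichever of $p_+,p_-$ has smaller entropy, and let $\bar p=(p_++p_-)/2$. Disjointness of the supports gives $S(\bar p)\ge S(p)+\log2$. Hence
$$-\mathbb E_p\log q\ \ge\ -\mathbb E_{\bar p}\log q-\delta/2\ \ge\ S(\bar p)-\delta/2\ \ge\ S(p)+\log2-\delta/2.$$
Subtracting $S(p)$ proves the theorem. ∎

## D Proof of Theorem 9

Cost is subadditive, and it does not increase on passing to a submatrix. An $a\times d$ block of rank one costs at most $\sqrt{ad}$.

Fix a real-valued valuation val on $\mathbb C$ extending the 2-adic valuation, so that $\mathrm{val}(2)=1$.

**Lemma 20.** *Let $N=2^k$. Let $y_1,\dots,y_N,z_1,\dots,z_N\in\mathbb C$, with $y_u\ne z_v$ for all $u,v$. Then the matrix $(\mathrm{val}(y_u-z_v))_{u,v}$ has cost at most $2N(k+3)^2$.*

*Proof.* First consider a matrix $\min\{\varphi(i),\varphi(j)\}$ on $M\le2N$ indices. Sort the indices by $\varphi$ and split them into halves. The two off-diagonal blocks have rank at most one and total cost at most $M$. Recursing on the diagonal blocks gives cost at most $M(k+2)$.

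Now list the $2N$ given numbers as $\zeta_i$. Put $D(i,j)=\min\{\mathrm{val}(\zeta_i-\zeta_j),\Lambda\}$, where $\Lambda$ exceeds every finite value of $\mathrm{val}(\zeta_i-\zeta_j)$. Our matrix is a submatrix of $D$, and
$$D(i,j)\ge\min\{D(i,l),D(l,j)\}.$$
So any two balls $\{j:D(i,j)\ge r\}$ are nested or disjoint.

Consider $D$ on any set of $M$ indices. Choose $l$ in the smallest ball that contains more than half of them, and put $\varphi(i)=D(i,l)$. For $\varphi(i)<\Lambda$, let $B_i=\{j:D(i,j)>\varphi(i)\}$. This ball misses $l$, so it has at most $M/2$ elements. The function $\varphi$ is constant on it, and any two such balls are equal or disjoint.

Outside the blocks $B_i\times B_i$ we have $D(i,j)=\min\{\varphi(i),\varphi(j)\}$. Thus we obtain $D$ by starting with this minimum matrix, subtracting a constant matrix on each block, and adding $D$ on each block. The first two operations cost at most $M(k+3)$. Recursing on the blocks takes at most $k+2$ levels, each costing at most $2N(k+3)$. ∎

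**Proof of Theorem 9.** After exponentiating the parameters, the vector of RBM probabilities has the form
$$\lambda\prod_i\tilde c_i^{\,x_i}\prod_{j=1}^m\Big(1+\tilde b_j\prod_i\tilde W_{ij}^{\,x_i}\Big),\qquad x\in\{0,1\}^n, \tag{6}$$
with nonzero complex parameters. Let $\mathcal M$ be the set of vectors (6) with no zero entry. Let $X$ be its Zariski closure in $(\mathbb C^*)^{2^n}$. Then $X$ is irreducible and closed under scaling. By Chevalley's theorem, $\mathcal M$ contains a nonempty Zariski-open subset of $X$. If $p$ is a limit of RBMs with $m$ hidden units, then $(2^{f(x)})_x\in X$.

We use the following fact (Maclagan and Sturmfels, 2015, Theorem 3.2.3). In an irreducible subvariety of a torus over an algebraically closed, nontrivially valued field, the points with the same coordinatewise valuation as a given point are Zariski dense. Hence some vector of the form (6) has valuation exactly $f(x)$ at every $x$.

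Restrict to $x=(\alpha(u),\beta(v))$. The $j$-th factor of (6) becomes $1+A_j(u)B_j(v)$, whose valuation is
$$\mathrm{val}(B_j(v))+\mathrm{val}\big(A_j(u)+1/B_j(v)\big).$$
So $H_k$ is the sum of a function of $u$, a function of $v$, and $m$ matrices of the kind in Lemma 20. With $N=2^k$, Hypothesis 8 gives
$$N^{1+\kappa}\le2N+2mN(k+3)^2,$$
which is the stated bound.

Finally, suppose $f$ is $G$-invariant and $m$ is below this bound. We have shown that $X$ misses one positive invariant vector. Some polynomial therefore vanishes on $X$ but not on the whole linear space of invariant vectors. Since $X$ is closed under scaling, the invariant distributions in $X$ form a set of measure zero. ∎

## E Proof of Proposition 10

By Babai et al. (1992), the indicator of each orbit $O\subseteq\{0,1\}^n$ has a circuit of size $s(G)^{O(1)}$. Combine these into one circuit with $T=s(G)^{O(1)}$ NAND gates and outputs $z_O$. For a gate with inputs $u,v$ and output $z$, the penalty
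$$uv+2uz+2vz-2u-2v-3z+3$$
is zero if $z$ is correct and at least one otherwise.

Give each variable of the circuit, including each input, one copy in each hidden layer. Realize every product in a penalty using copies from different layers. Each penalty is then at least $-4$, even if the copies disagree.

Tie the two copies $y,y'$ of each variable with the term $(4T+1)(y-y')^2$. Tie each visible unit to its first-layer copy in the same way. For each $x$, the sum $\Pi$ of all these terms is zero on exactly one hidden configuration and at least one on all others.

Let $p'$ be as in Appendix A, and let $p'_O$ be its value at a point of $O$. Use the energy $\Lambda\Pi-\sum_Oz_O\log p'_O$. If there are $m$ hidden units, the unnormalized marginal of $x$ lies between $p'(x)$ and $p'(x)+2^me^{-\Lambda}$. Taking $\Lambda=(n+m)\log2+\log(2/\epsilon)$ gives $q\ge p'/(1+\epsilon/2)\ge e^{-\epsilon}p$ pointwise. ∎
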